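\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Rrel}{R^{\mathrm{rel}}}
\newcommand{\lo}{\underline z}
\newcommand{\hi}{\overline z}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Index Policies for Downlink Scheduling over Markovian Fading Channels without a Recurrence Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serves $\lfloor\alpha N\rfloor$ of $N$ users per slot over positively correlated Markov ON/OFF channels, and it learns the state of a channel only by using it. For two classes of channels, Ouyang, Eryilmaz and Shroff proved that Whittle's Index Policy comes within $o(N)$ of the relaxed bound on total throughput, under a recurrence assumption that they checked numerically. We show that no such assumption is needed once the indices are shifted by explicit amounts. For any fixed number of classes and any initial state, the shifted policy loses $O(\sqrt N)$ for every $\alpha$, and $e^{-\Omega(N)}$ for all but countably many $\alpha$.

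We then let each user draw its own channel parameters from a density that is bounded above and below on a connected domain of nondegenerate channels. For all but countably many $\alpha$, a fixed index policy has \emph{bounded} expected total loss, whereas the general bounds for fully heterogeneous bandits are of order $\sqrt N$. If the relaxation serves every channel type, no policy approaches it at a better order. For the unmodified Whittle policy we remove the recurrence assumption in two cases: classes whose indices do not interlace, and channels close to a common one (with $\alpha$ outside a countable set). We do not remove it for that policy in general.
\end{abstract}

\section{Introduction}

A scheduler that learns channel states only from acknowledgments has two reasons to select a user: to deliver a packet, and to refresh its information. For Markov ON/OFF channels this trade-off is a restless bandit problem \cite{Whittle}. Liu and Zhao \cite{LZ} computed its Whittle index and analyzed identical channels. Guha, Munagala and Shi \cite{GMS} proved a factor $2$ guarantee for variants of the index policy.

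The closest work to ours is that of Ouyang, Eryilmaz and Shroff \cite{OES}. They consider two classes of channels with truncated beliefs. Their main result, Proposition~2, says that the per-user throughput of Whittle's Index Policy tends to the relaxed upper bound. It gives no rate, and it rests on their Assumption~$\Psi$: the expected time to reach any neighborhood of the relaxed equilibrium is bounded uniformly in $N$ and in the initial state.

General results on index policies need a similar hypothesis, a global attractor for the fluid dynamics \cite{WW,Verloop}. Under a uniform version of it and a nonsingularity condition, Gast, Gaujal and Yan \cite{GGY} obtain an exponential rate. They check these conditions numerically for the present model. Global optimality has been proved for a two-class age-of-information model \cite{KAM}. On the other hand, there are bandits for which no priority order is asymptotically optimal (see the example in \cite{Yan}).

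Another line of work avoids the attractor by using other kinds of policies. The ID policy of Hong, Xie, Chen and Wang \cite{ID} has total loss $O(\sqrt N)$. Their two-set policy \cite{TwoSet} maintains two evolving sets of arms. It has exponentially small loss for identical finite-state arms under unichain, aperiodicity, nondegeneracy and local stability assumptions, and it is extended to several constraints in \cite{WC}. When all arms differ, the best average-reward bound we know is the $O(\sqrt N)$ of Zhang, Hong and Wang \cite{ZHW}; see also \cite{NG}. These results cover general arms, while ours are specific to the channel model.

Our contributions are the following.
\begin{itemize}
\item For any fixed number of classes, we give an index policy that attains the conclusion of \cite[Proposition~2]{OES} with no recurrence assumption and no truncation. Its loss is exponentially small for all but countably many $\alpha$. The index is Whittle's index plus or minus an integer (Section~\ref{sec:finite}).
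\item For channels sampled from a density as in Section~\ref{sec:sampled}, and all but countably many $\alpha$, we give an index policy with expected total loss $O(1)$, that is, $O(1/N)$ per user. When the relaxation serves every type, a matching lower bound holds for all policies (Section~\ref{sec:het}).
\item For Whittle's policy itself, we prove asymptotic optimality without Assumption~$\Psi$ for non-interlacing classes, and for nearby channels with $\alpha$ outside a countable set. For any number of classes, under nondegeneracy conditions, we show that a subexponential hitting time already gives exponentially small loss.
\end{itemize}
Unlike Whittle's index, the shifts depend on $\alpha$ and on the distribution of channel types.

The proofs rest on a conservation law. Scheduling does not affect the channels, so the number of OFF channels in a large group is nearly constant. This turns the sequence of failed transmissions into an averaging recursion, which stays stable however the constraint switches on and off.

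\section{System Model and Problem Formulation}

\subsection{Channel Model}
The channels $X_i[t]\in\{0,1\}$, $1\le i\le N$, are independent Markov chains. Channel $i$ is ON with probability $p_i$ after an ON slot and with probability $r_i$ after an OFF slot. Its \emph{type} $\xi_i=(p_i,r_i)$ lies in a fixed compact set $\mathcal D\subset\{0<r<p<1\}$. For a type $(p,r)$ put
\[
q=1-p,\qquad \theta=p-r,\qquad s=\frac r{1-\theta},\qquad \sigma=\frac rq .
\]
A subscript indicates the user, class or type when needed. The letters $C,c$ denote positive constants that do not depend on $N$, on time or on the initial state.

\subsection{Scheduling Model -- Beliefs and Ages}
Let $a_i[t]=1$ if user $i$ is served in slot $t$, in which case $X_i[t]$ is revealed at the end of the slot. Given the past observations, the channels are independent, and channel $i$ is ON with probability $\pi_i[t]$, its \emph{belief}. The next belief is $p$ after a success, $r$ after a failure, and $r+\theta\pi_i[t]$ after an idle slot.

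A user has \emph{age} $l\ge1$ if its last observation was a failure $l$ slots ago. Its belief is then $b_l=s(1-\theta^l)$. All other users have beliefs in $[s,p]$ and are given age $\infty$. The initial beliefs are arbitrary values of these forms.

\subsection{Downlink Scheduling Problem}
Fix $\alpha\in(0,1)$. At most $M=\lfloor\alpha N\rfloor$ users may be served in a slot. The throughput of a policy is
\[
R=\liminf_{T\to\infty}R_T,\qquad R_T=\frac1T\,E\sum_{t<T}\sum_i\pi_i[t]a_i[t].
\]
Let $\Rrel$ be the optimal throughput when only $\limsup_T\frac1TE\sum_{t<T}\sum_ia_i[t]\le M$ is required. The \emph{loss} $L$ of a policy is the supremum of $\Rrel-R$ over initial states. It is a total over all users, and it bounds the gap to the optimal policy.

\section{Upper Bound on Achievable Throughput}

\subsection{Threshold Rules and Whittle's Index}
For real $\eta\ge1$, \emph{rule $\eta$} serves a user at ages $l\ge\eta$ and idles it at ages $l\le\eta-1$. We call these ages \emph{active} and \emph{passive}. If $l<\eta<l+1$, age $l$ is \emph{split} and is served with probability $l+1-\eta$. Under rule $\infty$ every age, including $\infty$, is passive.

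Let $y_l=b_l/q=\sigma\sum_{j=0}^{l-1}\theta^j$, and interpolate linearly to define $y_\eta$. Under rule $\eta$, a cycle between two failures has on average $\eta+y_\eta$ slots, $1+y_\eta$ transmissions and $y_\eta$ successes. The failure rate and service rate are therefore
\[
f(\eta)=\frac1{\eta+y_\eta},\qquad A(\eta)=1-(\eta-1)f(\eta).
\]
Since $y$ is concave and bounded, $A$ decreases strictly from $1$ to $A(\infty)=0$. Under an integer rule $h$, each of the ages $1,\dots,h$ has stationary probability $f(h)$. From $1-b_j=(1-s)(1+\sigma\theta^j)$ we also get
\begin{equation}\label{eq:mass}
1+\sum_{j=1}^{h-1}(1-b_j)=(1-s)(h+y_h).
\end{equation}

Whittle's index $W(l)\in(0,1)$, in the form used in \cite{OES}, has odds $w=W/(1-W)$ given by
\begin{equation}\label{eq:index}
w(l)=\frac{y_l-l(y_{l+1}-y_l)}{1+y_{l+1}-y_l}
=\frac{\sigma\sum_{j=0}^{l-1}(\theta^j-\theta^l)}{1+\sigma\theta^l},
\qquad w(\infty)=\frac\sigma{1-\theta}.
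\end{equation}
It increases strictly to $W(\infty)$. We put $W(0)=0$.

At a price $\omega\in(0,1)$ per transmission, rule $l$ has gain $g(l)=((1-\omega)y_l-\omega)f(l)$, which tends to $g(\infty)=0$. Direct computation gives
\begin{equation}\label{eq:gain}
g(l)-g(l+1)=\big(A(l)-A(l+1)\big)\big(W(l)-\omega\big).
\end{equation}
Accordingly, an integer $h$ is \emph{optimal at $\omega$} if $W(h-1)\le\omega\le W(h)$, and $\infty$ is optimal at $\omega$ if $\omega\ge W(\infty)$.

\subsection{Optimal Policy for the Relaxed Problem}
Suppose that user $i$ is assigned an integer or infinite threshold $h_i$. The user \emph{requests} service when its age is active. It \emph{deviates}, written $d_i[t]=1$, if it requests and is idle, or is served without requesting. The next two lemmas are standard Lagrangian facts (compare \cite{Whittle,LZ,GMS}). Appendix~\ref{app:relax} proves them in the form we need.

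\begin{lemma}\label{lem:cost}
Let each $h_i$ be optimal at $\omega$, and put $g_i=g_i(h_i)$ and $U(\omega)=\omega M+\sum_ig_i$.

(i) $\Rrel\le U(\omega)$.

(ii) There are deviation costs $\Delta_i(\pi)$, with $|\Delta_i|\le C$, such that for every policy, user and $T$,
\[
\Big|E\sum_{t<T}\big((\pi_i[t]-\omega)a_i[t]-g_i+\Delta_i(\pi_i[t])d_i[t]\big)\Big|\le C.
\]

(iii) If $h_i\le H<\infty$, then $\Delta_i(\pi)\ge c\min_{1\le l\le H}|W_i(l)-\omega|$ for all $\pi$, and $\Delta_i(b_l)\le C|W_i(l)-\omega|$ at the ages $l\in\{h_i-1,h_i\}$. Here $C,c$ depend on $H$.
\end{lemma}

\begin{lemma}\label{lem:relax}
For finitely many classes with proportions $\gamma_k>0$, there are a price $\omega$ and thresholds $\eta_k\in[1,\infty]$ with $\sum_k\gamma_kA_k(\eta_k)=\alpha$, such that $\lfloor\eta_k\rfloor$ and $\lceil\eta_k\rceil$ are optimal at $\omega$ and at most one class has a split age. If each user is taken as a class and $\alpha$ is replaced by $M/N>0$, then $\Rrel=U(\omega)$.
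\end{lemma}

\section{Index Policy Description}

An \emph{index policy} assigns a number to each pair (type, age) and serves the $M$ users with the largest numbers. Ties are broken by user number. Whittle's Index Policy uses $W$.

\subsection{Finitely Many Classes}\label{sec:classes}
Let there be $K$ classes, numbered $0,\dots,K-1$, of sizes $n_k$ with $|n_k-\gamma_kN|\le1$. Fix $\omega$ and $(\eta_k)$ from Lemma~\ref{lem:relax}. Call $\alpha$ \emph{nonsingular} if a split age occurs. This holds outside the countable set of numbers $\sum_k\gamma_kA_k(h_k)$ with integer or infinite $h_k$.

Give the number $0$ to the class with the split age, if there is one. The \emph{shifted index} is
\begin{equation}\label{eq:shift}
I_k(l)=\begin{cases}W_k(l)+k&\text{if age $l$ is active under rule $\eta_k$},\\ W_k(l)-k&\text{otherwise.}\end{cases}
\end{equation}
We use only two of its properties.
\begin{itemize}
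\item It is \emph{compatible}: active states rank above split and passive states, and the split state ranks above passive states.
\item It is \emph{nested}: it increases strictly with age in each class, and, for some numbering of the classes, each class $k\ge1$ has a \emph{cut} $u_k\in\{1,2,\dots,\infty\}$ as follows. The ages that are active under rule $u_k$ rank above all states of classes $0,\dots,k-1$, and the other ages rank below all those states.
\end{itemize}

Call the classes \emph{non-interlacing} if they can be numbered so that no value $W_k(l)$, $1\le l\le\infty$, lies in the smallest closed interval containing the index values of classes $0,\dots,k-1$. In that case Whittle's index is itself nested and compatible, for every $\alpha$.

The first pair in \cite[Table~I]{OES} is an example. The indices of type $(0.2242,0.1379)$ lie in $[0.1379,0.163]$, while type $(0.6742,0.1376)$ has $W(1)=0.1376$ and $W(2)>0.26$.

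\subsection{Sampled Types}\label{sec:sampled}
Let $\mathcal D$ be the closure of a connected open set $\mathcal O$. Let the types be independent with a law $\mu$ on $\mathcal O$ whose density lies between two positive constants.

The pair $(\sigma,\theta)$ is a smooth coordinate system for types. By \eqref{eq:index}, $\partial w(l)/\partial\sigma$ lies between $(1-\theta)/(1+\sigma)^2$ and $1/(1-\theta)$. Hence
\begin{equation}\label{eq:upperdens}
\mu\{\xi:|W_\xi(l)-\omega'|\le x\}\le Cx\qquad\text{for all }l\ge1,\ \omega',\ x>0.
\end{equation}
Let $h(\xi,\omega)=\min\{l:W_\xi(l)>\omega\}$, with $\min\emptyset=\infty$. By \eqref{eq:upperdens} and dominated convergence, $\bar A(\omega)=\int A_\xi(h(\xi,\omega))\,d\mu$ is continuous, and it falls from $1$ to $0$. Fix $\omega$ with $\bar A(\omega)=\alpha$.

Here we call $\alpha$ \emph{nonsingular} if it differs from $\int A_\xi(h)\,d\mu$ for every integer $h$. Then $h(\cdot,\omega)$ is not almost surely constant. By connectedness, there are $\xi_0\in\mathcal O$ and a finite $\ell$ with $W_{\xi_0}(\ell)=\omega$.

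For small $\delta>0$, choose radii $\delta_\pm\in(0,\delta]$ so that the two sets
\[
\mathcal R^\pm=\{\xi:|\xi-\xi_0|<\delta_\pm,\ \pm(W_\xi(\ell)-\omega)>0\}
\]
have the same measure $\mu_0>0$. The derivative bounds give
\begin{equation}\label{eq:lowerdens}
\mu\{\xi\in\mathcal R^\pm:|W_\xi(\ell)-\omega|<x\}\ge cx\qquad(0<x\le1).
\end{equation}
The index for sampled types is
\begin{equation}\label{eq:shift2}
I_\xi(l)=\begin{cases}
W_\xi(l)&\text{if }\xi\in\mathcal R^+\cup\mathcal R^-,\\
1+p&\text{for other $\xi=(p,r)$, if }W_\xi(l)>\omega,\\
-(1+p)&\text{for other $\xi=(p,r)$, if }W_\xi(l)\le\omega.
\end{cases}
\end{equation}
It depends neither on $N$ nor on the sample. Users with types in $\mathcal R^\pm$ form the \emph{pivot group}, and the others are \emph{outer} users. The term $p$ only puts the outer users in a fixed order, an idea taken from the ID policy \cite{ID}.

\section{Global Optimality with Finitely Many Classes}\label{sec:finite}

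\subsection{Stability of One Group}
The following lemma is a time-varying form of the Enestr\"om--Kakeya theorem. Its proof is the usual contraction argument for repeated averaging.

\begin{lemma}\label{lem:avg}
Let $r\in(0,1)$, and suppose that for all $t\ge0$,
\[
\varphi[t]+\sum_{j=1}^m\beta_j[t]\varphi[t-j]=\chi[t],\qquad 1-r\ge\beta_1[t]\ge\dots\ge\beta_m[t]\ge0.
\]
Then $|\varphi[t]|\le C\lambda^t\max_{1\le j\le m}|\varphi[-j]|+C\sum_{j=0}^t\lambda^j|\chi[t-j]|$, where $C$ and $\lambda<1$ depend only on $m$ and $r$.
\end{lemma}

Consider a group of $n$ users. Let $z[t]$ be the fraction that is idle, and let $x_l[t]$ be the fraction of age at most $l$, with $x_0=0$. Write $\clip(x;\lo,\hi)$ for the point of $[\lo,\hi]$ nearest to $x$.

Given $\nu\ge2$ and $\varepsilon\ge\sqrt{\nu/n}$, write $Y\approx Y'$ for two bounded random sequences if
\[
\|Y[t]-Y'[t]\|_{L^\nu}\le C(\varepsilon+\lambda^t)\qquad(t\ge0).
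\]
Here $C$ and $\lambda<1$ must not depend on $n$, $\nu$, $\varepsilon$ or the initial state, which may be random.

\begin{lemma}\label{lem:group}
Fix a type $\xi$, a finite threshold $\eta$ and an integer $u\ge1$, and put $z^*=1-A(\eta)$. Let $\lo\le z^*\le\hi$, with $\lo=z^*$ if $\eta>u$ and $\hi=z^*$ if $\eta<u$. There is an integer $m\ge\eta$, depending only on these data, with the following property. Suppose that all types in the group are within $\varepsilon$ of $\xi$, and that

(a) no member of age at most $m$ is served while an older member is idle;

(b) $z\approx\clip(x_{u-1};\lo,\hi)$.

\noindent Then $z\approx z^*$, and $x_l\approx lf(\eta)$ for all integers $l\le\eta$. The constants depend only on the data, on $\mathcal D$ and on the constants in (b).
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:group}.

\subsection{Global Optimality of Nested Indices}

\begin{proposition}\label{prop:finite}
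In the setting of Section~\ref{sec:classes}, use any nested and compatible index. For all $N$, $T$ and initial states,
\[
\Rrel-R_T\le C\big(N/T+\sqrt N\big).
\]
If $\alpha$ is nonsingular, then
\[
\Rrel-R_T\le C\big(N/T+e^{-cN}\big).
\]
These bounds hold for the shifted index \eqref{eq:shift} with arbitrary classes, and for Whittle's index with non-interlacing classes.
\end{proposition}

\noindent\textbf{Proof Outline:} The outermost class sees the other classes only through their total size, so Lemma~\ref{lem:group} applies to it. Once it has settled, the remaining classes share a nearly constant budget, and the argument repeats. Appendix~\ref{app:finite} has the details. \hfill$\blacksquare$

\smallskip\noindent\textbf{Remark:} The per-user gap vanishes as $N,T\to\infty$ in any order. For these policies, the proposition thus gives the conclusions of both the local and the global result of \cite{OES}, from every initial state.

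\subsection{Whittle's Policy under a Weaker Recurrence Assumption}
Let $Z[t]$ be the empirical distribution of the pairs (class, belief). When all $\eta_k$ are finite, let $\zeta$ be the stationary distribution of these pairs under the rules $\eta_k$, with class weights $\gamma_k$. It has finite support, so its Euclidean and $\ell^1$ neighborhoods are equivalent.

\begin{proposition}\label{prop:psi}
Suppose that $\alpha$ is nonsingular, that all $\eta_k$ are finite, and that only the split state has Whittle index $\omega$. Suppose that for each $\epsilon>0$, Whittle's Index Policy reaches $\{\|Z-\zeta\|_1\le\epsilon\}$ in expected time at most $e^{o(N)}$, uniformly in the initial state. Then its loss is at most $Ce^{-cN}$.
\end{proposition}

\noindent\textbf{Proof Outline:} Started near $\zeta$, Whittle's policy makes the same decisions as the shifted policy for an exponentially long time. See Appendix~\ref{app:finite}. \hfill$\blacksquare$

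\section{Bounded Loss when All Channels Differ}\label{sec:het}

\subsection{Fluctuations of the Number of Requests}
Given thresholds $h_i$, put $A_i=A_i(h_i)$, and let $e[t]$ be the number of requests minus $M$. If requesting users rank above all others, exactly $|e[t]|$ users deviate.

For finite $h_i$ define
\[
\rho_i(t)=\big(1-r_ip_i^{h_i-1}\big)^{\lfloor t/h_i\rfloor},\qquad
\tau_i=\sum_{t\ge0}\rho_i(t)=\frac{h_i}{r_ip_i^{h_i-1}}.
\]
Under rule $h_i$, a run of $h_i$ ON slots leads from any belief to the belief $p_i$. Hence $\rho_i(t)$ bounds the total variation distance at time $t$ between any two copies of the belief chain. Users with $h_i=\infty$ never request, and for them we put $\rho_i=0$ and $\tau_i=1$. Let
\[
V=\sum_i\tau_i+\Big(\sum_iA_i-M\Big)^2\ \ge N .
\]

\begin{lemma}\label{lem:pivot}
Let $A_{\xi_0}(\ell+1)<\alpha_0<A_{\xi_0}(\ell)$. There is $\delta_0>0$ with the following property. Consider an index policy that ranks requesting users above all others. Let $G$ be a set of at least $cN$ users that are ranked by Whittle's index, have types within $\delta_0$ of $\xi_0$, and have thresholds in $\{\ell,\ell+1\}$. Suppose that in each sufficiently late slot, with probability at least $1-Ce^{-cN}$, no user outside $G$ deviates and the served fraction of $G$ is within $\delta_0$ of $\alpha_0$. Then, for large $N$:

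(i) Each sufficiently late slot is \emph{regular}, meaning that only members of $G$ of age $\ell$ deviate, with probability at least $1-C'e^{-c'N}$.

(ii) $\limsup_tE\,e[t]^2\le C'V$.
\end{lemma}

The proof is in Appendix~\ref{app:pivot}.

\subsection{Bounded Loss and Its Sharpness}

\begin{proposition}\label{prop:het}
In the setting of Section~\ref{sec:sampled}, let $\alpha$ be nonsingular and let $\delta$ be a sufficiently small constant. Then the index policy \eqref{eq:shift2} satisfies
\[
E[L]\le C\qquad\text{for all }N,
\]
where the expectation is over the types.
\end{proposition}

\noindent\textbf{Proof Outline:} The outer users settle into their own rules, and Lemma~\ref{lem:pivot} then leaves $O(\sqrt N)$ deviations per slot. Whittle's order assigns these to users whose index is within $O(1/\sqrt N)$ of $\omega$. Each deviation therefore costs $O(1/\sqrt N)$. The full argument is in Appendix~\ref{app:het}. \hfill$\blacksquare$

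\smallskip
If the pivot group is the whole population, the policy is Whittle's. The same appendix proves the following.

\begin{proposition}\label{prop:near}
Let $\xi_0$ be any type, and let $\alpha\ne A_{\xi_0}(h)$ for all integers $h$. There is $\delta>0$ such that Whittle's Index Policy has $L\le C\sqrt N$ for every population with types within $\delta$ of $\xi_0$. If the types are sampled as in Section~\ref{sec:sampled} from a law supported in this ball, then $E[L]\le C$.
\end{proposition}

The last result needs every type to be served by the relaxation, which is also the case studied in \cite{OES}. It is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
In the setting of Proposition~\ref{prop:het}, suppose that $W_\xi(\infty)>\omega$ on $\mathcal D$. There is $c>0$ such that, with probability tending to $1$ over the types, $\Rrel-R\ge c$ for every feasible policy and every initial state.
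\end{proposition}

\noindent\textbf{Remark:} Under these hypotheses the expected gap between the relaxation and the optimal policy is $\Theta(1)$. The gap between \eqref{eq:shift2} and the optimal policy is $O(1)$, and we do not claim a lower bound for it.

\section{Conclusion}
For positively correlated ON/OFF channels, a fixed index is enough for asymptotic optimality from every initial state. For nonsingular $\alpha$, its total loss is exponentially small with finitely many classes, and bounded in expectation with sampled types. Whittle's own index has the first guarantee for non-interlacing classes and the second for nearby channels. For other parameters, our result on the unmodified policy remains conditional on a hitting-time bound.

\appendices

\section{Proofs of Lemmas~\ref{lem:cost} and~\ref{lem:relax}}\label{app:relax}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Drop the subscript $i$, and first let $h$ be finite. By \eqref{eq:gain}, $g(l)$ is nondecreasing up to $h$ and nonincreasing afterwards. Thus $g=g(h)$ satisfies $0\le g<1-\omega$. Define
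\[
v(b_l)=(l-1)g\quad(l\le h),\qquad v(\pi)=(1-\omega-g)\pi/q-\omega-g\quad(\pi\ge b_h).
\]
The two formulas agree at $b_h$, and $0\le v\le1/q$. Substitution shows that the action $a$ of rule $h$ satisfies
\[
(\pi-\omega)a+E\,v(\pi[t+1])-v(\pi)=g.
\]
Serving instead of idling changes the left side by
\[
D(\pi)=(1-\omega-g)\pi/q-\omega-v(r+\theta\pi).
\]
For $l<h$, we have $D(b_l)=(g(l)-g)/f(l)\le g(h-1)-g\le0$. On $\pi\ge b_h$, the function $D$ is increasing, and $D(b_h)=(g-g(h+1))/f(h+1)\ge0$. Take $\Delta=|D|$. Telescoping gives (ii), and \eqref{eq:gain} gives (iii).

For $h=\infty$, part (ii) holds with $\Delta(\pi)=\omega-\pi$. To bound the gain in this case, put $v(\pi)=((1-\omega)\pi/q-\omega)^+$. It vanishes for $\pi\le s$, because $\omega\ge W(\infty)$. Idling therefore never increases $v$. Also $v(p)=(p-\omega)^+/q$, which gives $\pi-\omega+\pi v(p)\le v(\pi)$ for $\pi\le p$.

In both cases $E\sum_{t<T}(\pi[t]-\omega)a[t]\le Tg+C$ under every policy. Summing over users proves (i).
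\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Let $h_k(\omega')=\min\{l:W_k(l)>\omega'\}$. The function $\sum_k\gamma_kA_k(h_k(\omega'))$ is right-continuous and falls from $1$ to $0$. Let $\omega$ be the least price at which it is at most $\alpha$.

Its left limit at $\omega$ is at least $\alpha$. This limit is obtained by lowering the threshold from $l+1$ to $l$ in each class that has $W_k(l)=\omega$ for a finite $l$. There is no jump at $W_k(\infty)$, since $A_k(l)\to0$. Lower these thresholds continuously, one class at a time, until the sum equals $\alpha$.

The resulting rules have gains $g_k$. In the last case of the lemma they also use $M$ transmissions per slot on average, so they earn $U(\omega)$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:avg} and~\ref{lem:group}}\label{app:group}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
For given coefficients the equation is linear. By superposition, it suffices to prove uniform geometric decay when $\chi=0$. Choose $\Phi$ with $\varphi[t]=\Phi[t]-\Phi[t-1]$, and put $\beta_{m+1}=0$. Then
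\[
\Phi[t]=(1-\beta_1[t])\Phi[t-1]+\sum_{j=1}^m(\beta_j[t]-\beta_{j+1}[t])\Phi[t-1-j].
\]
This is a convex combination with weight at least $r$ on $\Phi[t-1]$.

If $\Phi[t-m],\dots,\Phi[t]$ lie in an interval $\mathcal J$, so do all later values. By induction, $\Phi[t+j]\in r^j\Phi[t]+(1-r^j)\mathcal J$. Hence $\Phi[t],\dots,\Phi[t+m]$ all lie in $r^m\Phi[t]+(1-r^m)\mathcal J$. The range over a window thus shrinks by the factor $1-r^m$ every $m$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
The relation $\approx$ is preserved by Lipschitz maps, fixed time shifts, and convolution with a geometric sequence. Write $Y\gtrsim Y'$ if $(Y'-Y)^+\approx0$. We may assume $0\le\lo\le\hi\le1$, and we have $\lo\le z^*<1$. Take $m=um'$, with the integer $m'$ so large that $m\ge\eta$ and $m'\min\{\lo,q(1-\lo)\}\ge\lo$.

Let $F[t]$ be the fraction of the group that fails in slot $t$, with $F[t]=0$ for $t<0$. Put $S_l[t]=\sum_{j=1}^lF[t-j]$ and $\hat z=\clip(S_{u-1};\lo,\hi)$.

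A sum of at most $n$ independent centered indicators, divided by $n$, has $L^\nu$ norm at most $C\sqrt{\nu/n}$. We apply this to all channels given the initial state, and to the idle channels and the served channels given the past. Every OFF channel is either idle or produces a failure, and a served user fails with probability at least $q_i$. Therefore
\begin{equation}\label{eq:conserve}
F[t]+\frac1n\sum_{i\text{ idle}}(1-\pi_i[t])\approx1-s,\qquad F\gtrsim q(1-z).
\end{equation}

\emph{Step 1: the ages of idle users are determined by past failures.}
By (a), for $l\le m$ the fraction that is idle and of age at most $l$ equals $\min(x_l,z)$. Thus
\begin{equation}\label{eq:ages}
x_{l+1}[t+1]=F[t]+\min(x_l[t],z[t]).
\end{equation}
By (b), $z\gtrsim\lo$, and $z\gtrsim\min(x_l,\hi)$ for $l<u$. Induction on $l$ in \eqref{eq:ages} gives
\[
S_l\gtrsim x_l\gtrsim\min(S_l,\lo)\quad(l\le m),\qquad x_l\gtrsim\min(S_l,\hi)\quad(l<u).
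\]
Taking $l=u-1$ shows that $z\approx\hat z$. For $l<u$ we get $x_l\gtrsim\min(S_l,\hat z)$ directly. For $u\le l\le m$, we use $x_l\ge x_{u-1}$ and $S_l\ge S_{u-1}$ to get
\[
x_l\gtrsim\max\{\min(S_{u-1},\hi),\min(S_l,\lo)\}=\min(S_l,\hat z).
\]
Hence $\min(x_l,z)\approx\min(S_l,\hat z)$ for all $l\le m$.

\emph{Step 2: almost no idle user is older than $m$.}
In each slot, either $S_{u-1}\ge\lo$ or $\hat z=\lo$. So \eqref{eq:conserve} gives
\[
S_u[t+1]=F[t]+S_{u-1}[t]\gtrsim\min\{\lo,q(1-\lo)\}.
\]
Adding $m'$ consecutive windows gives $S_m\gtrsim\lo$. Since also $S_m\ge S_{u-1}$, we obtain $S_m\gtrsim\hat z$, and therefore $\min(x_m,z)\approx z$.

\emph{Step 3: the averaging recursion.}
Insert Steps 1 and 2 into \eqref{eq:conserve} and sum by parts. This gives $F+Q(S)\approx1-s$, where
\[
Q(S)=(1-b_m)\hat z+\sum_{l=1}^{m-1}(b_{l+1}-b_l)\min(S_l,\hat z)
\]
and $\hat z$ is regarded as a function of $S$. The function $Q$ is continuous and piecewise affine. On each piece its partial derivatives are nonnegative, with sum at most $1-b_1=1-r$.

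Let $f=f(\eta)$ and $S^*_l=lf$. The conditions on $\lo$ and $\hi$ give $\hat z(S^*)=(\eta-1)f=z^*$. Identity \eqref{eq:mass}, interpolated linearly between integers, then gives $f+Q(S^*)=1-s$.

Following the segment from $S^*$ to $S[t]$, we can write
\[
Q(S[t])-Q(S^*)=\sum_{l=1}^m\kappa_l[t]\,(S_l[t]-lf),\qquad\kappa_l[t]\ge0,\quad\sum_l\kappa_l[t]\le1-r.
\]
So $\varphi=F-f$ satisfies the recursion of Lemma~\ref{lem:avg}, with $\beta_j=\sum_{l\ge j}\kappa_l$ and $\chi\approx0$. That lemma holds on each sample path, so $F\approx f$. It follows that $z\approx z^*$. Finally, \eqref{eq:ages} gives $x_l\approx lf$ for $l\le\eta$ by induction.
\end{proof}

\section{Proofs of Propositions~\ref{prop:finite} and~\ref{prop:psi}}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We may take $N$ large. Let $\varepsilon=\sqrt{\nu/\min_kn_k}$, $A_k=A_k(\eta_k)$ and $z_k^*=1-A_k$. Let $M_k[t]$ be the number of served users in classes $0,\dots,k$. These are the $M_k[t]$ highest ranked users of those classes. If $B_k[t]$ users of class $k$ are below its cut, nesting gives
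\begin{equation}\label{eq:clip}
n_kz_k=\clip\big(B_k;\ n_k-M_k,\ n_0+\dots+n_k-M_k\big).
\end{equation}
For $k=0$ the two limits coincide, and we take $u_0=1$.

We show by downward induction that $M_k/N\approx\sum_{j\le k}\gamma_jA_j$ and $z_k\approx z_k^*$. The first relation holds for $k=K-1$. Given it for $k$, equation \eqref{eq:clip} yields $z_k\approx\clip(B_k/n_k;\lo,\hi)$, with
\[
\lo=z_k^*-\sum_{j<k}\frac{\gamma_j}{\gamma_k}A_j,\qquad
\hi=z_k^*+\sum_{j<k}\frac{\gamma_j}{\gamma_k}(1-A_j).
\]
If $\eta_k>u_k$, a passive or split state ranks above all classes $j<k$. By compatibility all their states are passive, so $\lo=z_k^*$. If $\eta_k<u_k$, an active or split state ranks below those classes. Then all their states are active, so $\hi=z_k^*$. There are now three cases.
\begin{itemize}
\item If $\eta_k$ and $u_k$ are finite, Lemma~\ref{lem:group} applies directly.
\item If $\eta_k<u_k=\infty$, then $B_k=n_k$ and $z_k\approx z_k^*$. The lemma applies with $u=1$ and both limits equal to $z_k^*$.
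\item If $\eta_k=\infty$, then $\lo=1$ or $B_k=n_k$. In either case $z_k\approx1=z_k^*$.
\end{itemize}
Since $M_{k-1}=M_k-n_k(1-z_k)$, the induction continues.

Let $D^+[t]$ and $D^0[t]$ count the users in active states and in the split state. Apply Lemma~\ref{lem:cost} with the thresholds $\lceil\eta_k\rceil$. The split state has Whittle index $\omega$, so a deviation there costs nothing. By compatibility, the number of other deviations is
\[
J=(D^+-M)^++(M-D^+-D^0)^+ .
\]
Consequently
\begin{equation}\label{eq:J}
\Rrel-R_T\le\frac{CN}T+\frac CT\sum_{t<T}E\,J[t].
\end{equation}

Lemma~\ref{lem:group} gives, with $f_k=f_k(\eta_k)$ and sums over the classes with finite $\eta_k$,
\[
\frac{D^+}N\approx\sum_k\gamma_k\big(1-(\lceil\eta_k\rceil-1)f_k\big)\le\alpha,\qquad
\frac{D^++D^0}N\approx\sum_k\gamma_k\big(1-(\lfloor\eta_k\rfloor-1)f_k\big)\ge\alpha .
\]
With $\nu=2$ we get $E\,J[t]\le C(\sqrt N+N\lambda^t)$, which proves the first bound.

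If $\alpha$ is nonsingular, both inequalities above are strict. Take $\nu=cN$ with $c$ small. Markov's inequality for the $\nu$th moment then gives a constant $T_0$ such that
\begin{equation}\label{eq:tail}
P(J[t]>0)\le Ce^{-cN}\qquad(t\ge T_0).
\end{equation}
Since $J\le N$, the second bound follows, with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Under the hypotheses Whittle's index is compatible, so \eqref{eq:J} holds for it. The quantity $J$ depends only on the state. When $J=0$, Whittle's policy and the shifted policy make the same decision.

For large $N$, we have $J=0$ on a fixed neighborhood of $\zeta$. There, the conditional mean of $Z[t+1]$ is an $\ell^1$-Lipschitz function of $(Z[t],M/N)$ that equals $\zeta$ at $(\zeta,\alpha)$. Only $2K$ coordinates of $Z[t+1]$ are random. Choose $\epsilon$ small and start from $\|Z[0]-\zeta\|_1\le\epsilon$. By Hoeffding's inequality, the state stays in the neighborhood up to time $T_0$, except with probability $Ce^{-cN}$.

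Put $H=\lceil e^{cN/2}\rceil$. Together with \eqref{eq:tail}, this shows that the shifted policy has $J=0$ in all of the first $H$ slots, except with probability $CHe^{-cN}$. The same holds for Whittle's policy, because the two policies agree until $J$ first becomes positive.

Divide time into cycles, each consisting of a wait for $\{\|Z-\zeta\|_1\le\epsilon\}$ followed by $H$ slots. Given the past, a cycle contains on average at most $e^{o(N)}+CH^2e^{-cN}=e^{o(N)}$ slots with $J>0$. At most $T/H+1$ cycles begin before time $T$. Hence \eqref{eq:J} gives $L\le Ne^{o(N)}/H$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

In this appendix $b_j$ and $r$ refer to $\xi_0$, and $b_{i,j}$ refers to user $i$. Constants written $C_0$ do not depend on $\delta_0$, once $\delta_0$ is small.

\subsection{Regular slots}
Choose $\eta\in(\ell,\ell+1)$ with $A_{\xi_0}(\eta)=\alpha_0$. We apply Lemma~\ref{lem:group} to $G$ from a late slot on, with $u=1$, $\lo=\hi=1-\alpha_0$ and $\varepsilon=\delta_0$.

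Condition (a) holds for small $\delta_0$, because $W_{\xi_0}(1)<\dots<W_{\xi_0}(m+1)$ and the index is continuous in the type. Take $\nu=c'N$, with $c'$ so small that $\sqrt{\nu/|G|}\le\delta_0$ and $(Ce^{-cN})^{1/\nu}\le\delta_0$ for large $N$. Then (b) holds with constant $2$.

By Markov's inequality, in each late slot $x_{\ell-1}$, $z$ and $x_\ell$ are within $C_0\delta_0$ of $(\ell-1)f(\eta)$, $(\eta-1)f(\eta)$ and $\ell f(\eta)$, except with probability $3e^{-\nu}$. For small $\delta_0$ this gives $x_{\ell-1}<z<x_\ell$. Members younger than $\ell$ are then idle, and members older than $\ell$ are served. This proves (i).

\subsection{Weighted fluctuations}
Write $\|Y\|=\limsup_t(E\,Y[t]^2)^{1/2}$. Since $|e|\le N$, we may assume $V\le N^2$.

Take a set of users with finite thresholds and functions $|\psi_i|\le1$ of their beliefs. Let $P_i$ be the transition kernel of rule $h_i$, and let $\bar\psi_i$ be the stationary mean of $\psi_i$. Then
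\[
\psi_i(\pi_i[t])-P_i^t\psi_i(\pi_i[0])=\sum_{j=0}^{t-1}\Big(P_i^j\psi_i(\pi_i[t-j])-P_i^{j+1}\psi_i(\pi_i[t-j-1])\Big).
\]
Split each term into its conditional mean, given the history and actions of slot $t-j-1$, and a centered remainder. Both parts are at most $2\rho_i(j)$ in absolute value. The mean vanishes unless the user deviates in that slot. The remainders are orthogonal across users and slots. Hence
\begin{equation}\label{eq:duhamel}
\Big\|\sum_i\big(\psi_i(\pi_i)-\bar\psi_i\big)\Big\|\le2\sqrt V+2\Big\|\sum_i\sum_{j<t}\rho_i(j)\,d_i[t-j-1]\Big\|.
\end{equation}
For users outside $G$, the last term is at most $2V(Ce^{-cN})^{1/2}\le1$ when $N$ is large. For users in $G$ it is at most $C_0\|e\|$, because their $\rho_i$ have a common geometric bound and $\sum_id_i=|e|$.

\subsection{Closing the estimate}
Write $Y\sim Y'$ if $\|Y-Y'\|\le C_0(\sqrt V+\delta_0\|e\|)$. By (i), for large $N$ we may ignore the event that one of the slots $t-\ell,\dots,t$ is irregular.

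Let $G^+$ and $G^-$ be the members of $G$ with thresholds $\ell$ and $\ell+1$, and put $f_i=f_i(h_i)$. Let $\varphi^\pm[t]$ be the number of failures in $G^\pm$ minus $\sum_{G^\pm}f_i$, and let $\varphi=\varphi^++\varphi^-$. Regularity has two consequences.
\begin{itemize}
\item For $j\le\ell$, the members of age $j$ in slot $t$ are those that failed in slot $t-j$.
\item The deviating users are $e^+=\max(e,0)$ idle members of $G^+$, or $e^-=\max(-e,0)$ served members of $G^-$, all of age $\ell$.
\end{itemize}

Count the OFF channels of $G^\pm$ as in \eqref{eq:conserve}, and subtract the identities $f_i+f_i\sum_{1\le j<h_i}(1-b_{i,j})=1-s_i$ given by \eqref{eq:mass}. This yields
\[
\varphi^\pm[t]+\sum_{i\in G^\pm}\sum_{j=1}^{h_i-1}(1-b_{i,j})\big(\ind\{i\text{ has age }j\}-f_i\big)\pm\sum_{i\in G^\pm}(1-b_{i,\ell})\,d_i[t]\sim0 .
\]
Since $|b_{i,j}-b_j|\le C_0\delta_0$, inequality \eqref{eq:duhamel} and $\sum_id_i=|e|$ allow us to replace $b_{i,j}$ by $b_j$. We obtain
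\begin{align}
\varphi^+[t]+\sum_{j=1}^{\ell-1}(1-b_j)\varphi^+[t-j]+(1-b_\ell)e^+[t]&\sim0,\label{eq:plus}\\
\varphi^-[t]+\sum_{j=1}^{\ell}(1-b_j)\varphi^-[t-j]-(1-b_\ell)e^-[t]&\sim0.\label{eq:minus}
\end{align}

Next count requests. Outside $G$ use \eqref{eq:duhamel}, and inside $G$ use $1-A_i=(h_i-1)f_i$. Since $|\sum_iA_i-M|\le\sqrt V$, we get
\begin{equation}\label{eq:e}
e[t]\sim-\sum_{j=1}^{\ell-1}\varphi[t-j]-\varphi^-[t-\ell].
\end{equation}
Adding \eqref{eq:plus} and \eqref{eq:minus} and substituting \eqref{eq:e} gives
\[
\varphi[t]+\sum_{j=1}^{\ell-1}(b_\ell-b_j)\varphi[t-j]\sim0 .
\]
By Lemma~\ref{lem:avg}, $\varphi\sim0$. Then \eqref{eq:e} gives $e[t]\sim\varphi^+[t-\ell]$, and \eqref{eq:plus} becomes
\[
\varphi^+[t]+\sum_{j=1}^{\ell-1}(1-b_j)\varphi^+[t-j]+\ind\{e[t]>0\}(1-b_\ell)\varphi^+[t-\ell]\sim0 .
\]
For either value of the indicator, the coefficients are nonincreasing and lie in $[0,1-r]$. A second use of Lemma~\ref{lem:avg} gives $\varphi^+\sim0$, and so $e\sim0$. That is,
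\[
\|e\|\le C_0\big(\sqrt V+\delta_0\|e\|\big).
\]
Choosing $\delta_0\le1/(2C_0)$ proves (ii). \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:het} and~\ref{prop:near}}\label{app:het}

Since $L\le N$, we may take $N$ large. For Proposition~\ref{prop:het}, put $h_i=h(\xi_i,\omega)$ and $\Gamma_i=|W_i(\ell)-\omega|$. Let $G^\pm$ be the users with types in $\mathcal R^\pm$, and let $G=G^+\cup G^-$. Let $\alpha_0$ be the midpoint of $A_{\xi_0}(\ell)$ and $A_{\xi_0}(\ell+1)$, and take $\delta_0$ from Lemma~\ref{lem:pivot}. For small $\delta\le\delta_0$, the members of $G^+$ and $G^-$ have thresholds $\ell$ and $\ell+1$.

\subsection{The sampled population}
We first show that $E\,V\le CN$. Since $EA_i=\alpha$, we have $E(\sum_iA_i-M)^2\le N+1$.

By \eqref{eq:index}, $w(\infty)-w(l)\le Cl\theta^l$. The event $h_i=l+1$ implies $w(l)\le\omega/(1-\omega)<w(\infty)$. For given $\theta$, it therefore confines $\sigma$ to an interval of length $Cl\theta^l$. Let $r_0=\min_{\mathcal D}r$, so that $p\ge\theta+r_0$. Then
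\[
E[\tau_i;\,h_i=l+1]\le Cl^2\int_0^1\Big(\frac\theta{\theta+r_0}\Big)^ld\theta\le Cl^2(1+r_0)^{-l}.
\]
This is summable, so $E\tau_i<\infty$ and $E\,V\le CN$.

Fix a constant $\kappa>0$, small in terms of $\mu_0$, $\alpha_0$ and $\delta_0$. By dominated convergence there is $T_1$ with $E\rho_i(T_1)\le\kappa/2$. Call the population \emph{good} if the $p_i$ are distinct,
\[
\big||G^\pm|-\mu_0N\big|\le\kappa N,\qquad\Big|\sum_iA_i-M\Big|\le\kappa N,\qquad\sum_i\rho_i(T_1)\le\kappa N,
\]
and, for a small constant $c_1$,
\begin{equation}\label{eq:count}
\#\{i\in G^\pm:\Gamma_i<x\}\ge c_1Nx\qquad(N^{-1/2}\le x\le1).
\end{equation}
Apply Chernoff bounds, using \eqref{eq:lowerdens} at dyadic $x$ for the last condition. The population is good except with probability $Ce^{-c\sqrt N}$. It thus suffices to prove $L\le C(1+V/N)$ for good populations.

For small $\delta$ and $\kappa$, a good population also satisfies
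\begin{equation}\label{eq:slack}
\Big|\frac1{|G|}\sum_GA_i-\alpha_0\Big|\le\frac{\delta_0}2,\qquad
3\kappa N\le\frac{\delta_0|G|}2,\qquad
\min\Big\{\sum_GA_i,\ \sum_G(1-A_i)\Big\}\ge4\kappa N.
\end{equation}

\subsection{The outer users}
This step follows the growing-prefix argument of \cite{ID}. Order the outer users by decreasing $p_i$. For a prefix $\mathcal P$ of this order, let $D(\mathcal P)$ be its number of requests. Its requesting users rank above everyone else, and its other users rank below everyone else. So no member deviates if
\begin{equation}\label{eq:prefix}
D(\mathcal P)\le M\qquad\text{and}\qquad|\mathcal P|-D(\mathcal P)\le N-M.
\end{equation}
Call $\mathcal P$ \emph{settled} if, in each sufficiently late slot, none of its members deviates, except with probability $Ce^{-cN}$. The empty prefix is settled.

Let $\mathcal P$ be settled and let $t$ be late. Compare its members with copies that use the same channels and follow their rules from slot $t-T_1$ on. The two systems agree except with exponentially small probability. Given the history at $t-T_1$, the copies are independent. Their expected number of requests at $t$ is within $\sum_i\rho_i(T_1)\le\kappa N$ of $\sum_{\mathcal P}A_i$. Hoeffding's inequality gives
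\begin{equation}\label{eq:prefixconc}
\Big|D(\mathcal P)-\sum_{\mathcal P}A_i\Big|\le2\kappa N
\end{equation}
except with probability $Ce^{-cN}$.

Let $\mathcal P'$ extend $\mathcal P$ by at most $\kappa N$ users. On the event \eqref{eq:prefixconc},
\[
D(\mathcal P')\le M+4\kappa N-\sum_GA_i,\qquad
|\mathcal P'|-D(\mathcal P')\le N-M+4\kappa N-\sum_G(1-A_i).
\]
By \eqref{eq:slack}, $\mathcal P'$ satisfies \eqref{eq:prefix}, so it is settled. After a bounded number of such steps, all outer users are settled.

Now apply \eqref{eq:prefixconc} to all outer users. The number served in $G$ is within $3\kappa N$ of $\sum_GA_i$, so the served fraction is within $\delta_0$ of $\alpha_0$. All hypotheses of Lemma~\ref{lem:pivot} hold.

\subsection{The cost of the deviations}
Let $\mathcal E$ be the event that slots $t-2\ell-1,\dots,t$ are regular. For late $t$, its complement contributes at most $CNe^{-cN}$ to the expected cost of slot $t$.

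Let $\Gamma$ be the largest $\Gamma_i$ among the users that deviate in slot $t$. Put $\Gamma=0$ if there are none or if $\mathcal E$ fails. By Lemma~\ref{lem:cost}(iii), the cost on $\mathcal E$ is at most
\begin{equation}\label{eq:slotcost}
C|e[t]|\,\Gamma\le C\big(e[t]^2/N+N\Gamma^2\big).
\end{equation}

Call $i\in G$ \emph{marked} if its channel is ON in slots $t-2\ell-1,\dots,t-\ell-1$ and OFF in slot $t-\ell$. Marks depend only on the channels. They are independent, and each has probability at least $r_ip_i^\ell q_i\ge c$.

On $\mathcal E$, a marked user is served at some point of its $\ell+1$ ON slots, and it is then served until it fails in slot $t-\ell$. So it has age $\ell$ in slot $t$. In Whittle's order, the deviating users are those with the smallest $\Gamma_i$ among the age-$\ell$ members of $G^+$, or of $G^-$. Hence, if $\Gamma\ge x$, all marked users with $\Gamma_i<x$ on one of the two sides deviate.

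By \eqref{eq:count} and a Chernoff bound,
\[
P(\Gamma\ge x)\le P\big(|e[t]|\ge cNx\big)+2e^{-cNx}\qquad(N^{-1/2}\le x\le1).
\]
Multiplying by $2Nx$ and integrating gives $N\,E\Gamma^2\le C(1+E\,e[t]^2/N)$. Together with \eqref{eq:slotcost}, Lemma~\ref{lem:pivot}(ii) and Lemma~\ref{lem:cost}, this gives $L\le C(1+V/N)$. Proposition~\ref{prop:het} follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:near}}
Choose $\ell$ with $A_{\xi_0}(\ell+1)<\alpha<A_{\xi_0}(\ell)$, and take $\delta_0$ from Lemma~\ref{lem:pivot} with $\alpha_0=\alpha$. Choose $\delta\le\delta_0$ so small that these two inequalities hold throughout the closed ball, and so that the ranges of $W(\ell-1)$, $W(\ell)$ and $W(\ell+1)$ on the ball are disjoint. Let $G$ be the whole population. Its served fraction is always $M/N$.

For an arbitrary population, order the users by their priority at age $\ell$. Give threshold $\ell$ to the first $j$ and threshold $\ell+1$ to the rest. For large $N$ we can choose $j\ge1$ with $|\sum_iA_i-M|\le1$. Let $\omega$ be the index of the $j$th user at age $\ell$. Then all thresholds are optimal at $\omega$, requesting users rank above the others, and $V\le CN$. Lemmas~\ref{lem:cost} and~\ref{lem:pivot} give
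\[
L\le C\limsup_tE|e[t]|\le C\sqrt N.
\]

For sampled types, take $\omega$ with $\bar A(\omega)=\alpha$. By the choice of $\delta$, the function $h(\cdot,\omega)$ takes only the values $\ell$ and $\ell+1$, each with positive probability. So $W_\xi(\ell)=\omega$ at some point of $\mathcal O$, and \eqref{eq:lowerdens} holds for $\mathcal R^\pm=\{\xi\in\mathcal O:\pm(W_\xi(\ell)-\omega)>0\}$. Hence \eqref{eq:count} holds except with probability $Ce^{-c\sqrt N}$, and $E\,V\le CN$. There are no outer users, and the preceding subsection gives $E[L]\le C$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Apply Lemma~\ref{lem:relax} with each user as a class. This gives a price $\omega_N$ with $\Rrel=U(\omega_N)$, and optimal thresholds $h_i=\lceil\eta_i\rceil$. By \eqref{eq:lowerdens}, $\bar A(\omega-\epsilon)>\alpha>\bar A(\omega+\epsilon)$ for all small $\epsilon>0$. The law of large numbers then gives $\omega_N\to\omega$ in probability.

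By compactness there are $H$ and $\epsilon>0$ with $W_\xi(H)>\omega+2\epsilon$ on $\mathcal D$. Fix $\kappa>0$, to be chosen below. With probability tending to $1$, the population has the following properties.
\begin{itemize}
\item All $h_i\le H$, and by \eqref{eq:gain} all $g_i\ge c$.
\item The set $\mathcal I=\{i:h_i\ge2\}$ has at least $cN$ members, since it contains every user with $W_i(\ell)<\omega_N$.
\item At most $C_1\kappa\sqrt N$ users have $\min_{1\le l\le H}|W_i(l)-\omega_N|\le\kappa/\sqrt N$, where $C_1$ does not depend on $\kappa$.
\end{itemize}
For the last property, cover $[0,1]$ by intervals of length $\kappa/\sqrt N$. Apply \eqref{eq:upperdens} and a Chernoff bound to each, and take a union bound.

Fix such a population and any feasible policy. By Lemma~\ref{lem:cost}(ii), $\Rrel-R$ is the upper time average of $E\Lambda[t]$, where
\[
\Lambda[t]=\sum_i\Delta_i(\pi_i[t])\,d_i[t]+\omega_N\Big(M-\sum_ia_i[t]\Big).
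\]
All terms are nonnegative. We may assume $\Rrel-R\le1$.

Sum Lemma~\ref{lem:cost}(ii) over $\mathcal I$. The lower time average of the expected number served in $\mathcal I$ is at least $\sum_{\mathcal I}g_i-1\ge2c_2N$, for a constant $c_2>0$. Hence the event that at least $c_2N$ members of $\mathcal I$ are served has lower time-average probability at least $c_2$.

Condition on the history and actions of such a slot $t$. A served member of $\mathcal I$ requests in slot $t+1$ exactly when $X_i[t]=1$. All other requests in slot $t+1$ are already determined. So $e[t+1]$ is a constant plus a sum of independent indicators, with variance at least $cN$. By the Berry--Esseen theorem there is $c_3>0$, independent of $\kappa$, such that $|e[t+1]|\ge c_3\sqrt N$ with conditional probability at least $1/2$.

The number of deviations plus the number of unused transmissions is at least $|e[t+1]|$. Choose $\kappa=c_3/(2C_1)$. By Lemma~\ref{lem:cost}(iii), all but $c_3\sqrt N/2$ of these cost at least $c\kappa/\sqrt N$ each. Thus $\Lambda[t+1]\ge c\kappa c_3/2$ with conditional probability at least $1/2$. Averaging over $t$ completes the proof. \hfill$\blacksquare$

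\end{document}
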